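\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Es}{E^{\sharp}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The price of the distant future: local equilibria\\ for the Chichilnisky criterion with several stocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A planner who discounts at a constant rate attaches no value to the state in which the economy ends up. To correct this, Chichilnisky \cite{Chi} proposed to rank paths by:
\begin{equation}
(1-\alpha)\delta\int_0^\infty e^{-\delta t}u(c(t),k(t))\,dt+\alpha\lim_{t\to\infty}U(c(t),k(t))\label{crit}
\end{equation}
where $\delta>0$, $0<\alpha<1$, and the stocks $k$ are linked to consumption $c$ by:
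\begin{equation}
\frac{dk}{dt}=f(k)-c.\label{dyn}
\end{equation}

Seen from today, the utility of a remote generation is negligible compared with the limit term. When that generation comes to power it will think otherwise, and will not carry out today's plan. So one looks for a feedback $c=\sigma(k)$ which each generation is willing to apply if its successors do. For integrable discount factors, these equilibrium strategies have been studied in continuous time by Karp \cite{Karp} and by Ekeland and Lazrak (\cite{EL1}, \cite{EL2}).

For the criterion (\ref{crit}), with a single stock, they were found by Ekeland, Long and Zhou \cite{ELZ}. For every $k_\infty$ in a certain range they obtain a strategy, defined on one side of $k_\infty$, which leads there in finite time. Asheim and Ekeland \cite{AE} then analysed the one-stock game globally. They showed that from a small initial stock the discounted optimum is the only equilibrium path, while from a large one more may be conserved.

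The strategies of \cite{ELZ} have a curious feature. The weight $\alpha$ and the function $U$ fix the range of $k_\infty$, but they drop out of the differential equation: until it stops, the path is an extremal of the discounted problem. This is because neighbouring paths have the same limit, so that a generation which saves a little more does nothing for the distant future. \emph{Is there an equilibrium in which a marginal unit of saving changes the limit term, and if so, where can it lead the economy?} The limit would have to vary with the initial state. So we need a single strategy with a continuum of rest points, whereas \cite{EL2} and \cite{ELZ} construct a continuum of strategies with one rest point each.

We study this question for $d$ stocks, among strategies which are $C^1$ on an open set and have convergent paths and continuous payoffs. For $d=1$ the answer is negative, except in a degenerate case. For $d\geq2$ and real-analytic data, we construct such equilibria under an explicit sign condition. Their rest points fill a curve, and none of their paths is an extremal of the discounted problem. This has three consequences, for analytic data and every $\alpha\in\,]0,1[$.

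\begin{itemize}
\item With two stocks, there is an explicit function $\Delta$ such that a state is the limit of a non-constant equilibrium path if $\Delta>0$ there, and is not if $\Delta<0$.
\item With three stocks or more, every state where a rank condition holds is such a limit. The condition does not involve $\alpha$. If it holds at one point of a connected state space, it holds almost everywhere.
\item With two stocks or more, and under a nondegeneracy condition, these limits come arbitrarily close to the green golden rule of Beltratti, Chichilnisky and Heal \cite{BCH}, which is the state of highest sustainable utility. The green golden rule itself is not one of them.
\end{itemize}

We know of no earlier construction of equilibria for (\ref{crit}) in which the limit term has a nonzero derivative on an open set of states. As in \cite{ELZ}, the strategies are local. Some restriction of this kind is necessary: if the discounted problem has a single steady state, and the rest points of an equilibrium form a compact set, then the limit term is constant. We do not know whether analyticity can be dispensed with, and we do not treat the case $\Delta=0$.

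Section 2 introduces the differential forms in which the results are expressed. In Section 3 we reduce the equilibrium condition to a degenerate second-order equation, with a boundary condition at the rest points, and we prove the negative results. Section 4 solves this boundary-value problem. In Section 5 we describe the long-run states and work out examples.

\section{The Ramsey problem with several stocks}

From now on $k$ and $c$ belong to $]0,\infty[^d$. The functions $f$, $u$, $U$ are $C^\infty$, and the Hessian of $u$ with respect to $c$ is negative definite. We say that \emph{the data are analytic} if $f$, $u$, $U$ are real-analytic. Let $K$ be the open set where all components of $f$ are positive, and set:
\[
L(k,v)=u(f(k)-v,k),\qquad G(k)=U(f(k),k),\qquad \beta=\frac{\alpha}{1-\alpha}.
\]
For $k\in K$, the admissible investments $v$ form an open convex set containing $0$. The Hamiltonian $H(k,p)=\max_v\{L(k,v)+p\cdot v\}$ is as smooth as the data on the open set where the maximum is attained, and it will be used only there. The relations $v=H_p(k,p)$ and $p=-L_v(k,v)$ are equivalent, and they imply $H_k=L_k$ and $H_{pp}=(-L_{vv})^{-1}$.

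The Ramsey problem is to maximise $\int_0^\infty e^{-\delta t}L(k,\dot k)\,dt$. Its Euler equation is $\mathcal E=0$, where:
\begin{equation}
\mathcal E=L_k+\delta L_v-\frac{d}{dt}L_v.\label{EL}
\end{equation}
We define on $K$ the forms:
\begin{equation}
\pi=-L_v(k,0)\cdot dk,\quad \Omega=d\pi,\quad E=L_k(k,0)\cdot dk-\delta\pi,\quad \theta=E+\beta\,dG.\label{forms}
\end{equation}
Thus $\pi$ gives the prices of the stocks when they are held constant, and $E$ is the value of $\mathcal E$ on a constant path. The zeros of $E$ are the steady states of the Ramsey problem. The form $\Omega(a,b)=(\partial_a\pi)(b)-(\partial_b\pi)(a)$ measures the asymmetry of the effects of the stocks on one another's prices; for the role of symmetry in optimal growth, see \cite{MS}. Finally, we define a scalar product and a vector field $\Es$ by:
\[
\langle a,b\rangle=-L_{vv}(k,0)(a,b),\qquad \langle\Es,\cdot\rangle=E.
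\]

When $d=1$ and marginal utilities are positive, $E$ and $\theta$ are positive multiples of $(f'-\overline g_0)\,dk$ and $(f'-\underline g_0)\,dk$, in the notation of \cite{ELZ}. The range of $k_\infty$ found there is the set where they have opposite signs.

\section{The game between generations}

\subsection{Equilibrium strategies}

A strategy $\sigma$ will be identified with the vector field $v=f-\sigma$. Its \emph{paths} are the solutions of $\dot k=v(k)$, and its \emph{rest points} are the zeros of $v$.

\begin{definition}
A $C^1$ strategy on an open set $O\subset K$ is \emph{regular} if the path issued from any $k\in O$ stays in $O$ and converges to a point $k_\infty(k)\in O$, and if the following functions are continuous on $O$:
\[
W(k)=\int_0^\infty e^{-\delta t}L(k(t),\dot k(t))\,dt,\qquad Y(k)=\beta\,G(k_\infty(k)).
\]
\end{definition}

The convergent strategies of \cite{ELZ} have $k_\infty$ constant, and this is the requirement we drop. Up to the factor $(1-\alpha)\delta$, the criterion (\ref{crit}) equals:
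\[
V=W+Y/\delta.
\]
A generation which inherits $k$, invests at the rate $w$ during a time $\varepsilon$, and then hands over to $\sigma$, obtains:
\[
J(\varepsilon)=\int_0^\varepsilon e^{-\delta t}L(k+tw,w)\,dt+e^{-\delta\varepsilon}W(k+\varepsilon w)+\frac1\delta Y(k+\varepsilon w).
\]

\begin{definition}
A regular strategy is an \emph{equilibrium} if, for every $k\in O$ and every admissible $w$, we have $\limsup_{\varepsilon\downarrow0}\,(J(\varepsilon)-J(0))/\varepsilon\leq0$.
\end{definition}

This is the notion of \cite{EL1}. There the deviating generation keeps consumption constant instead of investment, which gives the same limit when $W$ and $Y$ are $C^1$.

\subsection{The HJB-type equation}

With a $C^2$ function $V$ we associate:
\begin{equation}
v=H_p(k,V'),\qquad Y=\delta V-H(k,V'),\qquad F[V]=-v\cdot Y'.\label{vY}
\end{equation}
Summing over repeated indices, we have:
\begin{equation}
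F[V]=v^iv^jV_{ij}+v\cdot\big(H_k(k,V')-\delta V'\big).\label{F}
\end{equation}
The next result adapts the verification theorems of \cite{EL1} and \cite{ELZ}.

\begin{theorem}\label{verif}
For a regular equilibrium, $V$ is $C^2$, the field $v$ and the function $Y$ are given by (\ref{vY}), and:
\begin{align}
F[V]&=0\quad\text{on }O,\tag{DE}\\
Y&=\beta G\quad\text{at the zeros of }v.\tag{BC}
\end{align}
Conversely, let $V\in C^2(O)$ satisfy (DE) and (BC), with $v$ and $Y$ defined by (\ref{vY}). If all paths of $v$ stay in $O$ and converge in $O$, then $v$ is a regular equilibrium, with value $V$ and limit term $Y$.
\end{theorem}

\begin{proof}
Since $W$ is continuous, the equilibrium condition reads:
\begin{equation}
\limsup_{\varepsilon\downarrow0}\frac{V(k+\varepsilon w)-V(k)}{\varepsilon}\leq\delta W(k)-L(k,w).\label{dini}
\end{equation}
Take for $w$ small multiples, of both signs, of the coordinate vectors. The continuous function $V$ has locally bounded upper Dini derivatives in these directions, so it is locally Lipschitz. Where it is differentiable, $L(k,w)+V'\cdot w\leq\delta W$. Equality holds for $w=v(k)$, because along a path $Y$ is constant and $dW/dt=\delta W-L$. So $V'=-L_v(k,v(k))$ almost everywhere, and $V$ is $C^2$. It follows that $\delta W=H(k,V')$, which gives (\ref{vY}). Now (DE) says that $Y$ is constant along paths, and (BC) holds by the definition of $Y$.

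Conversely, by (DE) and (BC), $Y$ is equal to $\beta G(k_\infty)$ all along a path. Multiplying $\delta V=L+V'\cdot v+Y$ by $e^{-\delta t}$ and integrating, we get $V=W+Y/\delta$. So $\delta W=H(k,V')$, the strategy is regular, and (\ref{dini}) follows from the definition of $H$.
\end{proof}

\subsection{The Euler-type equation}

Let $V$ be any $C^2$ function. Along the paths of $v$ we have $L_v=-V'$, and hence:
\begin{equation}
\mathcal E=H_k-\delta V'+V''v=-Y'.\label{euler}
\end{equation}
So $Y'$, the price of the distant future, is exactly the amount by which the Euler equation fails. In particular:
\begin{equation}
V'=\pi\quad\text{and}\quad Y'=-E\qquad\text{at the zeros of }v.\label{rest}
\end{equation}

Equation (\ref{euler}) has a geometric meaning when $d=2$ and $Y'\neq0$. Equilibrium paths run along the level curves of $Y$, and as the level increases these curves move with normal speed $1/|\mathcal E|$. If the Ramsey functional were replaced by length, $|\mathcal E|$ would be the curvature, and this would be the inverse mean curvature flow in the level set form of \cite{HI}. We shall not use this analogy.

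\begin{proposition}\label{rigid}
Consider a regular equilibrium on $O$, and assume one of the following:
\begin{itemize}
\item[(a)] $d=1$, $O$ is an interval, and $\theta$ does not vanish identically on any open subinterval;
\item[(b)] the set of rest points is compact, and $E$ has at most one zero in $O$.
\end{itemize}
Then $Y$ is constant. All paths solve $\mathcal E=0$ and converge to steady states of the Ramsey problem.
\end{proposition}

\begin{proof}
(a) If $v$ vanished on an open subinterval, (BC) and (\ref{rest}) would give $\theta=0$ there. So $v\neq0$ on a dense set, and $Y'=0$ by (DE).

(b) Every value of $Y$ is taken at a rest point. So $Y$ attains its maximum and its minimum over $O$ at rest points. By (\ref{rest}) both are zeros of $E$, so they coincide.

The last statement follows from (\ref{euler}) and (\ref{rest}).
\end{proof}

\begin{lemma}\label{lin}
Let $V$ be $C^2$, and let $M$ be the derivative of $v$ at one of its zeros. At that point the differential of $F[V]$ is $E\circ M$, and:
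\begin{equation}
\langle a,Mb\rangle=V''(a,b)-(\partial_b\pi)(a),\qquad \langle a,Mb\rangle-\langle b,Ma\rangle=\Omega(a,b).\label{M}
\end{equation}
If $E\circ M=0$ and $M\tau=0$, where $\tau=\Es+\nu$, then:
\begin{equation}
\langle\nu,M\nu\rangle=-\Omega(\tau,\Es).\label{trace}
\end{equation}
\end{lemma}

\begin{proof}
The first statement follows from (\ref{rest}) and the continuity of $Y'$. Differentiating $V'=-L_v(k,v(k))$ gives (\ref{M}). Finally, $\langle\nu,M\nu\rangle=\langle\tau,M\nu\rangle=\Omega(\tau,\nu)=-\Omega(\tau,\Es)$.
\end{proof}

\section{Solving the boundary-value problem}

Suppose an equilibrium has a curve of rest points, with tangent $\tau$. Differentiating (BC) along it and using (\ref{rest}), we get the Pfaff equation $\theta(\tau)=0$. Our main result is a converse.

\begin{theorem}\label{main}
Assume that $d\geq2$ and that the data are analytic. Let $y\mapsto\Gamma(y)$ be an analytic arc in $K$ with $\theta(\Gamma'(y))=0$. Assume that at $k^*=\Gamma(0)$ the tangent $\tau=\Gamma'(0)$ satisfies:
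\begin{equation}
E(\tau)\,\Omega(\tau,\Es)>0.\label{sign}
\end{equation}
Then, for every integer $\ell\geq1$, there is a regular equilibrium of class $C^\ell$ on a neighbourhood $O$ of $k^*$, whose rest points form a subarc of $\Gamma$ around $k^*$. Its paths converge exponentially, $Y'$ does not vanish on $O$, and the states which converge to $k^*$ form a hypersurface.
\end{theorem}

The second-order part of (\ref{F}) has rank at most one, and it vanishes on $\Gamma$, where the boundary condition is prescribed. So the Cauchy--Kowalewski theorem does not apply. We first solve the problem on an invariant hypersurface containing $\Gamma$. We then extend the solution to its two sides, by two different methods.

All constructions are local near $k^*$. We start with a lemma on approximate solutions.

\begin{lemma}\label{formal}
Let $V$ be analytic, with $v(k^*)=0$. Let $S$ be an analytic submanifold through $k^*$ such that $v$ is tangent to $S$ and $\Es(k^*)$ is not. If $j\geq2$ and $F[V]$ vanishes to order $j-1$ on $S$, there is an analytic $\phi$, vanishing to order $j$ on $S$, such that $F[V+\phi]$ vanishes to order $j$ on $S$.
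\end{lemma}

Here vanishing to order $j$ means being $O(\mathrm{dist}(\cdot,S)^j)$. The correction changes neither $v$ nor $Y$ on $S$, so the lemma can be iterated.

\medskip
\begin{proof}
The field $-H_{pp}Y'$ equals $\Es$ at $k^*$. So there are analytic coordinates $(x,\xi)$, with $S=\{\xi=0\}$, in which its $\xi$-component along $S$ is $\partial/\partial\xi_1$. Let $\phi$ be a homogeneous polynomial of degree $j$ in $\xi$, with coefficients analytic in $x$. Adding $\phi$ to $V$ changes $v$ by $H_{pp}\phi'+O(|\xi|^{2j-2})$, and it changes $Y$ by:
\[
\delta\phi-v\cdot\phi'+O(|\xi|^{2j-2})=O(|\xi|^j).
\]
We have used the fact that a field tangent to $S$ does not lower the order of vanishing. For the same reason, $F[V+\phi]=F[V]+\partial\phi/\partial\xi_1+O(|\xi|^j)$. Integrating in $\xi_1$, we can cancel the terms of degree $j-1$.
\end{proof}

We turn to the proof of Theorem \ref{main}.

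\medskip
\textbf{Step 1: Choosing the linear part of the dynamics}

Take an analytic function $V$ such that $\delta V=L(k,0)+\beta G$ and $V'=\pi$ along $\Gamma$. These conditions are compatible precisely because $\theta(\Gamma')=0$. Then $v=0$ and $Y=\beta G$ on $\Gamma$. By (\ref{sign}), $\tau$ and $\Es$ are independent. After applying Lemma \ref{formal} with $S=\Gamma$ and $j=2$, the derivative $M_0(y)$ of $v$ at $\Gamma(y)$ satisfies:
\begin{equation}
M_0\Gamma'=0,\qquad E\circ M_0=0.\label{kernel}
\end{equation}

Let $\Pi(y)$ be the orthogonal projection on $\{\Gamma',\Es\}^\perp$. Add to $V$ an analytic function vanishing to order $2$ on $\Gamma$, with Hessian $-\lambda\langle\Pi\cdot,\Pi\cdot\rangle$ there. By (\ref{M}), this replaces $M_0$ by $M=M_0-\lambda\Pi$, which still satisfies (\ref{kernel}).

Take $y=0$ and let $\lambda\to+\infty$. By first-order perturbation theory (\cite{Kato1}, Chapter II), $M$ has a spectral subspace which tends to the range of $\Pi$, and on which $M=-\lambda I+O(1)$. Its two other eigenvalues tend to those of $(I-\Pi)M_0$ on the plane $\ker\Pi$. Rescale $y$ so that $\tau=\Es+\nu$ with $\nu\perp\Es$. This does not affect (\ref{sign}), and now $E(\tau)>0$. By (\ref{kernel}) and (\ref{trace}), the trace on that plane is:
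\[
-\Omega(\tau,\Es)/\langle\nu,\nu\rangle<0.
\]
So for large $\lambda$ the two eigenvalues are $0$ and $-m$, with $0<m<\lambda$.

The spectral subspace has an analytic frame $A(y):\R^{d-2}\to\R^d$, orthonormal at $y=0$. We fix $\lambda$ so large that:
\begin{equation}
MA=A\Lambda,\qquad\Lambda(y)=-\lambda(I+\Theta(y)),\qquad\sum_{i,j}|\Theta_{ij}(0)|\leq\frac14,\label{Lambda}
\end{equation}
\begin{equation}
\Es(k^*)\notin\R\tau\oplus\mathrm{range}\,A(0).\label{transv}
\end{equation}

\medskip
\textbf{Step 2: Finding an invariant hypersurface}

Let $x=(y,z)$ with $z\in\R^{d-2}$, and set:
\[
D=(\Lambda(y)z)\cdot\partial_z,\qquad Z=z\cdot\partial_z,\qquad Y_0(y)=\beta G(\Gamma(y)).
\]
For a map $X(x)$ into $K$, let $\mathcal E[X]$ be the expression (\ref{EL}) with $(k,\dot k,\ddot k)$ replaced by $(X,DX,D^2X)$. We claim that there is an analytic map $X=\Gamma(y)+A(y)z+O(|z|^2)$ such that:
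\begin{equation}
\mathcal E[X]\cdot dX+dY_0=0.\label{hyp}
\end{equation}
If $d=2$ there is no variable $z$, and $X=\Gamma$ will do. So let $d\geq3$.

Let $N\geq2$ be an integer. By Lemma \ref{formal}, we may assume that $F[V]$ vanishes to order $N+1$ on $\Gamma$, without changing $M$. Consider the operator $P\mapsto DP-MP$ on homogeneous polynomial maps of degree $j\geq2$ in $z$. At $y=0$ its eigenvalues have real part at most $-3j\lambda/4+5\lambda/4<0$, so it is invertible for small $y$. Solving degree by degree, we find an analytic $X^0=\Gamma+Az+O(|z|^2)$ with $DX^0=v(X^0)+O(|z|^{N+1})$.

It follows that $D(Y\circ X^0)=O(|z|^{N+1})$. As $D$ is invertible in each positive degree, $Y\circ X^0=Y_0+O(|z|^{N+1})$. The computation (\ref{euler}) gives $\mathcal E[X^0]=-Y'(X^0)+O(|z|^{N+1})$. Hence $X^0$ satisfies (\ref{hyp}) up to $O(|z|^N)$.

We look for $X=X^0+B(y)\eta$, where $B(y):\R^{d-1}\to\ker E(\Gamma(y))$ is an analytic frame. Since $E\circ B=0$, equation (\ref{hyp}) becomes:
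\begin{equation}
\Phi_i+\Psi\cdot\partial_{x_i}\eta=0,\qquad1\leq i\leq d-1,\label{eta}
\end{equation}
where:
\[
\Phi_i=\mathcal E[X]\cdot\big(\partial_{x_i}X^0+(\partial_{x_i}B)\eta\big)+\partial_{x_i}Y_0,\qquad\Psi=\big(\mathcal E[X]-E(\Gamma(y))\big)B.
\]
These are analytic functions of $(y,z,\eta,D\eta,D^2\eta)$. The function $\Psi$ vanishes when all its arguments except $y$ do, and $\Phi=O(|z|^N)$ when $\eta=0$. At the origin, the first derivatives of $\Psi$, and those of $\Phi$ with respect to its last three arguments, do not depend on $N$. The derivative of $\Phi$ with respect to $D^2\eta$ there is:
\[
Q:\zeta\longmapsto\big(\langle B\zeta,\partial_{x_i}X^0\rangle\big)_i.
\]
A vector orthogonal to $\ker E$ is a multiple of $\Es$, so $Q$ is invertible by (\ref{transv}).

We solve (\ref{eta}) by majorants, as is done for Fuchsian equations (see \cite{GT}). Put $\mu(p,j)=\binom{p+j}{j}^{-1}$. For $r>0$ and a real series $a=\sum a_{j\gamma}y^jz^\gamma$ vanishing at $z=0$, set:
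\[
\|a\|=\sum|a_{j\gamma}|\,\mu(|\gamma|-1,j)\,r^{j+|\gamma|-1}.
\]
A series with finite norm converges near the origin. The function $\mu$ is non-increasing in each variable, and it satisfies:
\[
\mu(p+p',j+j')\leq\mu(p,j)\mu(p',j'),\qquad j\mu(p,j-1)=p\,\mu(p-1,j).
\]
Checking on monomials, we deduce:
\begin{equation}
\|z_i\|=1,\quad\|ya\|\leq r\|a\|,\quad\|ab\|\leq r\|a\|\|b\|,\quad\|a\,\partial_{x_i}b\|\leq\|a\|\|Zb\|.\label{maj}
\end{equation}
By (\ref{Lambda}) and (\ref{maj}), $\|(D+\lambda Z)a\|\leq\frac\lambda2\|Za\|$ for small $r$. So, on the Banach space of series which are $O(|z|^N)$, a Neumann series gives an inverse of $D$ with:
\[
\|ZD^{-1}\|\leq2/\lambda,\qquad\|D^{-1}\|\leq2/(\lambda N).
\]

Take $\zeta=D^2\eta$ as the unknown, with components in the unit ball of that space. Then (\ref{eta}) says that $\zeta$ is a fixed point of:
\[
\zeta\longmapsto\zeta-Q^{-1}(\Phi+\Psi\cdot\partial_x\eta).
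\]
Let $C$ denote constants independent of $N$ and $r$, and $C_N$ constants independent of $r$. The image of $0$ has norm at most $C_Nr$. In the Taylor series of $\Phi$, the term $Q\zeta$ cancels. The terms linear in $\eta$ and $D\eta$ have Lipschitz constant at most $C/N$, and by (\ref{maj}) the terms of higher degree contribute at most $C_Nr$. The norm and the Lipschitz constant of $\Psi$ are at most $C+C_Nr$, while $\|Z\eta\|\leq C\|\zeta\|/N$. Altogether the map has Lipschitz constant at most $C/N+C_Nr$. Choosing $N$ large and then $r$ small, we get a contraction of the ball into itself, and the claim is proved.

\medskip
\textbf{Step 3: Writing the equation near the hypersurface}

Let $\Sigma$ be the image of $X$. Set $p=-L_v(X,DX)$ and $\varpi=p\cdot dX$. By (\ref{EL}), $Dp=\mathcal E[X]-L_k+\delta p$, so that (\ref{hyp}) gives for the Lie derivative:
\[
\mathrm{Lie}_D\varpi=\delta\varpi-d\big(L(X,DX)+Y_0\big).
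\]
Hence the flow of $D$ multiplies $d\varpi$ by $e^{\delta t}$. For $t\geq0$ this flow stays near the origin and has bounded derivative, so $d\varpi=0$. Cartan's formula now gives $\delta\varpi=d(H(X,p)+Y_0)$.

Consequently there is an analytic function $V^0$ with derivative $p$ and value $(H(X,p)+Y_0)/\delta$ along $\Sigma$. On $\Sigma$, its field $v_0$ is $DX$ and its function $Y$ is $Y_0$, so $F[V^0]$ vanishes there. We now give $N$ a new value, by setting:
\[
n=d+\ell+4,\qquad N=3n.
\]
By (\ref{transv}) and Lemma \ref{formal}, we may assume that $g=F[V^0]$ vanishes to order $N$ on $\Sigma$.

The derivative $M'$ of $v_0$ at $k^*$ is still $M$. Indeed, the form $\langle\cdot,(M'-M)\cdot\rangle$ is symmetric by (\ref{M}). Its kernel contains the tangent space to $\Sigma$, because $v_0(X)=DX$. It also contains $\Es$, because $E\circ M'=E\circ M=0$. So the form is zero.

We use the coordinates $(s,x)$ defined by $k=X(x)+s\Es(k^*)$, and we write $k=(s,x)$. Formulas (\ref{vY}) and (\ref{F}) remain valid, $H$ being a function on the cotangent bundle. For $V=V^0+\phi$, equation (DE) takes the form:
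\begin{equation}
v^iv^j\phi_{ij}+b\cdot\nabla\phi+g=0,\label{phi}
\end{equation}
where $v$ and $b$ are analytic functions of $(k,\nabla\phi)$, with $v(k,0)=v_0$ and $b(0,0)=\Es(k^*)=\partial_s$. Setting $T=ms\partial_s+\lambda Z$, we have:
\begin{equation}
v_0=-T-\lambda(\Theta(0)z)\cdot\partial_z+a_0\,s\partial_s+\sum a_{ij}\,z_i\partial_{z_j}+\sum a_i\,s\partial_{x_i},\label{v0}
\end{equation}
where the coefficients are analytic, and $a_0$ and the $a_{ij}$ vanish at the origin.

On each side of $\Sigma$, we shall find a $C^{\ell+1}$ solution of (\ref{phi}) whose derivatives of order at most $\ell+1$ vanish at $s=0$.

\medskip
\textbf{Step 4: Solving on the side $s>0$}

Here we treat (\ref{phi}) as a singular Cauchy problem. The radius of analyticity in $x$ will decrease with $s$, as in the abstract Cauchy--Kowalewski theorem \cite{Nir}. Take a new small $r>0$, and put $\rho(s)=re^{-s/r^2}$ for $0<s\leq r^2$. For $\phi=\sum\phi_\gamma(s)x^\gamma$, set:
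\[
\|\phi\|_2=\sum_\gamma\|s^{-N}\rho^{|\gamma|}\phi_\gamma\|_{L^2(0,r^2)},\qquad\|\phi\|_\infty=\sum_\gamma\|\rho^{|\gamma|}\phi_\gamma\|_{L^\infty(0,r^2)}.
\]
The second is an algebra norm, for which the coordinates have norm at most $r$, and $\|a\phi\|_2\leq\|a\|_\infty\|\phi\|_2$.

Call $\phi$ a test function if it is a polynomial in $x$ whose coefficients are real, smooth, and zero near $s=0$. The operator $T^2+\partial_s$ acts on each coefficient as an ordinary differential operator which is nonsingular for $s>0$. So it is a bijection of the test functions. Set:
\[
[\phi]=\|(T^2+\partial_s)\phi\|_2.
\]
We claim that test functions satisfy:
\begin{align}
&\|T^2\phi\|_2\leq[\phi],\qquad\|\phi_s\|_2\leq[\phi],\label{e1}\\
&\|ms\phi_s\|_2\leq\|T\phi\|_2,\qquad\|\lambda z_i\partial_{z_j}\phi\|_2\leq\|\lambda Z\phi\|_2\leq\|T\phi\|_2,\label{e2}\\
&\|s^j\partial_{x_i}\phi\|_2\leq3r\|s^j\phi_s\|_2\qquad(j=0,1).\label{e3}
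\end{align}
Indeed, let $\chi=s^{q-2N}\rho^{2|\gamma|}$ with $0\leq q\leq2$. If $h$ vanishes near $0$, integration by parts gives:
\begin{equation}
\int\chi\,(h^2)'\geq-\int\chi'h^2\geq\frac{2|\gamma|}{r^2}\int\chi h^2\geq0.\label{hardy}
\end{equation}
On the coefficient $h=\phi_\gamma$, the operator $T$ is $ms\partial_s+\kappa$ with a constant $\kappa\geq0$, and:
\[
(T^2h)\,h'=\tfrac12\big((msh')^2+\kappa^2h^2\big)'+2m\kappa s\,h'^2.
\]
By (\ref{hardy}), $T^2h$ and $h'$ have a non-negative weighted scalar product, which gives (\ref{e1}). So have $sh'$ and $h$, which gives (\ref{e2}). Finally, (\ref{e3}) follows from (\ref{hardy}) with $q=2j$, the Cauchy--Schwarz inequality, and $\rho\geq r/3$.

In the rest of this step, $C$ does not depend on $r$. The operators $ms\partial_s$ and $\lambda z_i\partial_{z_j}$ commute with $T$. So, if $P$ and $P'$ are chosen among them and $T$, we have $\|PP'\phi\|_2\leq[\phi]$. If one or both are replaced by operators $s\partial_{x_i}$, the bound becomes $Cr[\phi]$. This follows from (\ref{e3}), since the commutator of $T$ with $s\partial_{x_i}$ is a constant multiple of $s\partial_{x_i}$. In particular:
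\begin{equation}
\|\nabla\phi\|_2+\|s^2\nabla^2\phi\|_2\leq C[\phi],\qquad\|s^{2-N}\nabla\phi\|_\infty\leq C[\phi].\label{e4}
\end{equation}
The second inequality is obtained from the first by integrating $\partial_s\nabla\phi$ from $0$ to $s$, using Cauchy--Schwarz and the fact that $\rho$ decreases.

Write (\ref{v0}) as $v_0=\sum c_PP$. Then $v_0^iv_0^j\partial_{ij}$ differs from $\sum c_Pc_{P'}PP'$ by a first-order operator whose coefficients vanish at the origin. Using (\ref{Lambda}), we get:
\begin{equation}
\|v_0^iv_0^j\phi_{ij}-T^2\phi\|_2\leq\Big(\frac12+\frac1{16}+Cr\Big)[\phi].\label{e5}
\end{equation}

These estimates extend to the completion $\mathcal B$ of the test functions for the norm $[\,\cdot\,]$, and $T^2+\partial_s$ is an isometry from $\mathcal B$ onto the space of series with finite norm $\|\cdot\|_2$. Equation (\ref{phi}) reads:
\begin{align*}
-(T^2+\partial_s)\phi={}&g+\big(v_0^iv_0^j\phi_{ij}-T^2\phi\big)\\
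&+\frac{v^iv^j-v_0^iv_0^j}{s^2}\,s^2\phi_{ij}+\big(b-b(0,0)\big)\cdot\nabla\phi.
\end{align*}
We have $\|g\|_2\leq\|s^{-N}g\|_\infty\|s^N\|_2\leq Cr$. By (\ref{e4}), $\|s^{-2}\nabla\phi\|_\infty\leq Cr[\phi]$. So the last two terms, which vanish for $\phi=0$, have Lipschitz constant at most $Cr$ on the unit ball of $\mathcal B$. With (\ref{e5}), the contraction principle gives a solution $\phi\in\mathcal B$ for small $r$.

It remains to check its regularity. The gradient $\nabla\phi$ is continuous, holomorphic in $x$ for $|x_i|<r/3$, and $O(s^{N-2})$ by (\ref{e4}). The $s$-component of $v$ is $s(-m+O(r))$, so (\ref{phi}) can be solved for $\phi_{ss}$:
\[
\phi_{ss}=s^{-2}\,\mathcal H\big(k,\,s^{-1}\nabla\phi,\,\partial_x\nabla\phi\big),
\]
with $\mathcal H$ analytic and $\mathcal H(k,0,0)=O(s^N)$. Differentiate this relation repeatedly in $s$, and use the Cauchy inequalities in $x$ on slightly smaller polydiscs. By induction, $\phi$ is $C^\infty$ for $s>0$, and:
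\[
\partial_s^j\nabla\phi=O(s^{N-2-3j})\qquad\text{as long as }3j\leq N-3.
\]
Since $N\geq3\ell+3$ and $\phi(0,x)=0$, all derivatives of order at most $\ell+1$ tend to $0$ with $s$.

\medskip
\textbf{Step 5: Solving on the side $s<0$}

On this side the drift $\partial_s$ points towards $\Sigma$, and the proof of (\ref{e1}) fails. We treat (\ref{phi}) as a degenerate elliptic equation instead, with an energy estimate of Kohn--Nirenberg type \cite{KN} and the Galerkin argument of Kato \cite{Kato2}. No condition is imposed on $\Sigma$; it will follow from the maximum principle.

Replace $g$ by $0$ for $s\geq0$. The new function is $C^{N-1}$. Put $k=\varepsilon\xi$, with $\xi_1=s/\varepsilon$, and $\phi=\varepsilon^2e^{-\xi_1}\psi(\xi)$. Since $v(0,0)=0$ and $b(0,0)=\partial_s$, equation (\ref{phi}) becomes:
\begin{equation}
\mathcal A(\psi):=\psi-\partial_1\psi-\varepsilon\mathcal Q(\psi)=0,\qquad\mathcal Q(\psi)=\tilde v^i\tilde v^j\psi_{ij}+\tilde b+\tilde g.\label{psi}
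\end{equation}
Here $\tilde v=v/\varepsilon$ and $\tilde b$ are functions of $(\xi,\psi,\nabla\psi)$, with $\tilde b(\xi,0,0)=0$, and $\tilde g=\varepsilon^{-2}e^{\xi_1}g(\varepsilon\xi)$. On bounded sets, and uniformly for small $\varepsilon$, all derivatives of $\tilde v$ and $\tilde b$ are bounded, and $\tilde g$ is bounded in $C^n$. Multiply these three functions by a cut-off function of $\xi$, equal to $1$ near the origin, and keep the same notation. We solve the resulting equation on $\R^d$.

Let $(\cdot,\cdot)_n=\sum_{|\gamma|\leq n}(\partial^\gamma\cdot,\partial^\gamma\cdot)_{L^2}$, and let $\psi\in C_c^\infty$ lie in the unit ball of $H^n$. It is then bounded in $C^3$. For $|\gamma|\leq n$, the chain rule gives:
\[
\partial^\gamma\mathcal Q(\psi)=\tilde v^i\tilde v^j\partial^\gamma\psi_{ij}+2\sum_l\gamma_l(\partial_l\tilde v^j)\,\tilde v\cdot\nabla\partial_j\partial^{\gamma-e_l}\psi+a\cdot\nabla\partial^\gamma\psi+R_\gamma.
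\]
Here $\partial_l\tilde v$ is a total derivative, and $a$ is the derivative of $\mathcal Q$ with respect to the argument $\nabla\psi$, so $a$ is bounded in $C^1$. Each term of $R_\gamma$ is a bounded, compactly supported function times a product of derivatives of $\psi$ of order at most $n$. In such a product, at most one factor has order above $(n+3)/2$. As $n>d+3$, the others are bounded, and $\|R_\gamma\|_{L^2}\leq C$.

Multiply by $\partial^\gamma\psi$, integrate the first term by parts twice and the third once, and sum over $\gamma$. With $S^2=\sum_{|\gamma|\leq n}\|\tilde v\cdot\nabla\partial^\gamma\psi\|_{L^2}^2$, we obtain:
\[
(\mathcal Q(\psi),\psi)_n\leq-S^2+CS+C\leq C',
\]
where $C'$ depends neither on $\psi$ nor on $\varepsilon$. So, for small $\varepsilon$, we have $(\mathcal A(\psi),\psi)_n\geq1-\varepsilon C'>0$ when $\psi\in C_c^\infty$ has norm $1$.

Choose increasing finite-dimensional subspaces $\mathcal X_j$ of $C_c^\infty$ whose union is dense in $H^{2n}$. By Brouwer's theorem, there is some $\psi_j\in\mathcal X_j$, in the unit ball of $H^n$, with $(\mathcal A(\psi_j),h)_n=0$ for all $h\in\mathcal X_j$. A subsequence converges to some $\psi$, weakly in $H^n$ and locally in $C^2$. Then $\mathcal A(\psi)$ is in $L^2$, and it is orthogonal to $\sum_{|\gamma|\leq n}(-1)^{|\gamma|}\partial^{2\gamma}h$ for all $h\in\bigcup\mathcal X_j$. These functions are dense in $L^2$, so $\psi$ solves (\ref{psi}). By the Sobolev theorem, $\psi$ is $C^{\ell+1}$ and tends to $0$ at infinity.

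On the half-space $\xi_1\geq0$ we have $\tilde g=0$. Setting $\hat v=\tilde v(\xi,0,0)$, we get there:
\[
|\psi-\partial_1\psi-\varepsilon\hat v^i\hat v^j\psi_{ij}|\leq C\varepsilon(|\psi|+|\nabla\psi|).
\]
Suppose $\psi$ has a positive maximum on this closed half-space. At that point $-\partial_1\psi=|\nabla\psi|$. We also have $\hat v^i\hat v^j\psi_{ij}\leq0$, even at a boundary point, because $\hat v$ is tangent to the boundary. This is a contradiction when $C\varepsilon<1$. The same applies to $-\psi$. So $\psi=0$ for $\xi_1\geq0$, and its derivatives of order at most $\ell+1$ vanish on $\xi_1=0$.

\medskip
\textbf{Step 6: Checking convergence}

The solutions of Steps 4 and 5 fit together into a $C^{\ell+1}$ solution $V=V^0+\phi$ of (DE) near $k^*$. We have $v=0$ and $Y=\beta G$ on $\Gamma$, and $v'(k^*)=M$. Let $\xi\in\R^{d-1}$ now be analytic coordinates transversal to $\Gamma$, with $\Gamma=\{\xi=0\}$. Since $Y'(k^*)\tau=-E(\tau)\neq0$, the pair $(Y,\xi)$ is a system of coordinates, and the dynamics is:
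\[
\dot Y=0,\qquad\dot\xi=\hat M\xi+o(1)|\xi|\quad\text{as }k\to k^*.
\]
The eigenvalues of $\hat M$ are $-m$ and those of $\Lambda(0)$, and all have negative real part. So some positive definite quadratic form $q(\xi)$ decays exponentially along paths near $k^*$. For small $\varepsilon$, the set
\[
O=\{|Y-Y(k^*)|<\varepsilon,\ q(\xi)<\varepsilon\}
\]
is invariant, and each path converges to the point of $\Gamma$ with the same value of $Y$. In particular there are no other rest points, and (BC) holds. Theorem \ref{main} now follows from Theorem \ref{verif}.\ \rule{0.5em}{0.5em}

\section{The long-run states}

Let us say that $k^*\in K$ is \emph{supported} if it is the limit of a non-constant path of some regular equilibrium. In the results below, existence always comes from Theorem \ref{main}, so the supporting equilibrium is local, has any prescribed finite smoothness, and satisfies $Y'\neq0$.

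Note that if $\theta(k^*)\neq0$, any nonzero $\tau\in\ker\theta(k^*)$ extends to an analytic vector field in $\ker\theta$, whose integral curve can be taken as $\Gamma$. So we only have to find such a $\tau$ satisfying (\ref{sign}).

For $d=2$, write $\Omega=\omega\,dk_1\wedge dk_2$, and define:
\begin{equation}
\Delta=\omega\,\det(E,dG)\,\theta(\Es).\label{Delta}
\end{equation}

\begin{theorem}\label{two}
Let $d=2$. If $\Delta(k^*)<0$, then $k^*$ is not supported. If $\Delta(k^*)>0$ and the data are analytic, then $k^*$ is supported.
\end{theorem}

\begin{proof}
In both cases $E$, $\theta$ and $\Omega$ are nonzero at $k^*$. The kernel of $\theta$ is spanned by $\tau=(-\theta_2,\theta_1)$, and:
\[
E(\tau)=-\beta\det(E,dG),\qquad\Omega(\tau,\Es)=-\omega\,\theta(\Es).
\]
So the left-hand side of (\ref{sign}) is $\beta\Delta$, and the second statement follows.

Now let $\Delta(k^*)<0$, and let $k^*$ be a rest point of a regular equilibrium. By Lemma \ref{lin}, $M\neq0$ and $E\circ M=0$. So the range of $M$ is the line $\ker E$. Let $a$ be a unit vector on it, and set $h(k)=\langle a,v(k)\rangle$, with the scalar product taken at $k^*$. Since $v\in\ker Y'$ and $Y'(k^*)=-E$, we have $v=h\,(a+o(1))$ near $k^*$. The rest points near $k^*$ therefore form the $C^1$ curve $h=0$, whose tangent at $k^*$ is $\ker M$.

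By (BC) and (\ref{rest}), this tangent is $\ker\theta$. Rescale $\tau$ so that $\tau=\Es+\nu$ with $\nu\in\ker E$. Then $\Omega(\tau,\Es)<0$, and (\ref{trace}) gives $\langle a,Ma\rangle>0$. Along paths near $k^*$ we have $\dot h=(\langle a,Ma\rangle+o(1))\,h$. So $|h|$ is positive and increasing on a non-constant path which stays near $k^*$, and such a path cannot converge to $k^*$.
\end{proof}

With three stocks the Pfaff equation no longer determines the direction of $\Gamma$, and we can use this freedom to get the right sign.

\begin{theorem}\label{three}
Let $d\geq3$ and let the data be analytic. If the forms $E$, $dG$ and $\Omega(\cdot,\Es)$ are linearly independent at $k^*$, then $k^*$ is supported for every $\alpha\in\,]0,1[$. If $K$ is connected and they are independent at one point, this holds for all $k^*$ in an open subset of $K$ of full measure.
\end{theorem}

\begin{proof}
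We have $\theta(k^*)\neq0$. Choose $\tau$ with $E(\tau)=1$, $dG(\tau)=-1/\beta$ and $\Omega(\tau,\Es)=1$. It lies in $\ker\theta$ and satisfies (\ref{sign}). For the second statement, the exterior product of the three forms is analytic and not identically zero, so its zero set is closed and negligible.
\end{proof}

A \emph{green golden rule} is a point $k^g$ which maximises $G$ on $K$.

\begin{theorem}\label{golden}
Let $d\geq2$ and let the data be analytic. Let $k^g$ be a green golden rule at which $G''$ is negative definite and $\Omega(\cdot,\Es)\neq0$. Then, for every $\alpha\in\,]0,1[$, the point $k^g$ is a limit of supported states, but is not supported.
\end{theorem}

\begin{proof}
At $k^g$ we have $\theta=E\neq0$. If $k^g$ were a rest point of a regular equilibrium, it would maximise $Y$, and (\ref{rest}) would give $E=0$.

The form $\Omega(\cdot,\Es)$ vanishes on $\Es$, so it does not vanish on $\ker E$. Pick $\tau_0\in\ker E(k^g)$ with $\Omega(\tau_0,\Es)>0$, and extend it to an analytic field $\tau$ in $\ker\theta$. At the point $k^g+t\tau_0$ we have:
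\[
E(\tau)=-\beta\,dG(\tau)=-\beta t\,G''(\tau_0,\tau_0)+O(t^2).
\]
So (\ref{sign}) holds there for small $t>0$.
\end{proof}

We end with three examples, all with $u=U=\sum\ln c_i$. Then $G=\sum\ln f_i$ and $\pi=\sum dk_i/f_i$. The number $R_i=f_i\,\partial G/\partial k_i$ is the social rate of return on the $i$-th stock. We find that $\Es$ has components $f_i(R_i-\delta)$, and that:
\[
E=\sum(R_i-\delta)\frac{dk_i}{f_i},\qquad\theta=\frac1{1-\alpha}\sum\big(R_i-(1-\alpha)\delta\big)\frac{dk_i}{f_i}.
\]
For one stock, the range obtained in \cite{ELZ} is $(1-\alpha)\delta<R_1<\delta$.

\medskip
\textbf{Example 1: capital and a renewable resource}

Let the resource $k_2$ grow logistically and raise the productivity of capital $k_1$:
\[
f_1=3(k_1k_2)^{1/3}-k_1,\qquad f_2=k_2(1-k_2).
\]
Here $\omega=f_1^{-2}\,\partial f_1/\partial k_2>0$, and $\Delta$ has the sign of:
\[
(R_1-R_2)\sum_{i=1}^2(R_i-\delta)\big(R_i-(1-\alpha)\delta\big).
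\]
In the $(R_1,R_2)$ plane, place the interval of \cite{ELZ} on the diagonal, and draw the circle which has it as a diameter. Leaving aside the circle and the diagonal, there are two cases:
\begin{itemize}
\item outside the circle, a state is supported if and only if $R_1>R_2$;
\item inside the circle, it is supported if and only if $R_1<R_2$.
\end{itemize}
As $\alpha\to0$, the interval and the circle shrink to a point, but the set of supported states does not. Every state where capital yields more than the resource is supported for all small $\alpha$.

The set $K$ is bounded and convex, $G''$ is negative definite, and $G$ tends to $-\infty$ at the boundary. So there is a unique green golden rule. There $R_1=R_2=0$ and $E=-\delta\pi\neq0$, and Theorem \ref{golden} applies.

\medskip
\textbf{Example 2: adding an unrelated stock}

Keep $f_1$ and $f_2$, and add $f_3=\sqrt{k_3}-k_3$. Put $x_i=R_i-\delta$. In the basis $dk_i/f_i$, the three forms of Theorem \ref{three} span the same space as $(1,1,1)$, $(x_1,x_2,x_3)$ and $(x_2,-x_1,0)$. They are independent when:
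\[
x_3(x_1+x_2)-x_1^2-x_2^2\neq0.
\]
Where $R_1=R_2=0$, the left-hand side is $-2\delta f_3'(k_3)$, which is not identically zero. So almost every state is supported, whatever $\alpha$. The third stock does not interact with the others, in production or in utility, and yet it removes the restriction found in Example 1.

\medskip
\textbf{Example 3: independent sectors}

If each $f_i$ depends only on $k_i$, then $\Omega=0$ and (\ref{sign}) never holds. There is a real obstruction in this case. At a rest point of a regular equilibrium, Lemma \ref{lin} gives $M\Es=0$. If the point lies on a curve of rest points whose tangent is $\ker M$, as in our construction, it follows that $\theta(\Es)=0$. So such curves can only lie in the set where:
\[
\sum_i(R_i-\delta)\big(R_i-(1-\alpha)\delta\big)=0.
\]

\end{document}
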